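# Sharp Convergence Rates for Adaptive Empirical Bayes with Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SGLD-SA, the adaptive empirical Bayes algorithm of Deng, Zhang, Liang and Lin, which samples weights by stochastic gradient Langevin dynamics (SGLD) and learns the prior by stochastic approximation (SA). Its known $L_2$ rate assumes a single, globally attracting equilibrium and a regular solution of a Poisson equation. We show that the first assumption can fail for one spike-and-slab weight, and we prove the same rate without either assumption. For a gradient-like mean field whose unstable equilibria pass an algebraic test, the hidden variables converge to a random stable equilibrium in every $L_q$, with no conditioning on a basin of attraction. The spike-and-slab update always passes this test. The result allows discontinuous gradients, extends to decaying learning rates, and comes with a lower bound. For conjugate updates, all conditions on the mean field hold for almost every prior.

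## 1 Introduction

Stochastic gradient MCMC makes posterior sampling affordable on large data sets. Its basic instance is SGLD (Welling and Teh, 2011), whose averages have mean squared error of order $k^{-2/3}$ under the best decaying learning rate (Teh et al., 2016). When the prior must also be learned, the sampler can be coupled with SA. Deng et al. (2019) did this for spike-and-slab priors, building on EM variable selection (Ročková and George, 2014). For step sizes $\omega_k\asymp k^{-\alpha}$ and a constant learning rate, their main theorem gives $\mathbb E|\theta_k-\theta^*|^2=O(k^{-\alpha})$. Following Benveniste et al. (1990), it assumes a Lipschitz gradient, a regular solution of the Poisson equation, and the stability condition
$$\langle\theta-\theta^*,h(\theta)\rangle\le-c|\theta-\theta^*|^2\quad\text{for all }\theta,\tag{1}$$
where $h$ is the mean field.

Later rates for adaptive SGLD also concern a single equilibrium (Deng et al., 2020, 2022; Liang et al., 2024), although Deng et al. (2022) verify the Poisson condition for their sampler. Li et al. (2026) prove concentration around a fixed target for projected Markovian SA. De Bortoli et al. (2021) obtain rates for Langevin-driven SA with convex objectives. Without convexity, Karimi et al. (2019) and Gruffaz et al. (2024) bound a measure of stationarity, which does not distinguish stable from unstable equilibria.

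Variable selection naturally produces several equilibria, since a weight can be explained by either the spike or the slab. The rates available in this situation are conditional or pathwise. Pelletier (1998) and Fort (2015) prove central limit theorems given the limit, and Tadić (2015) proves almost sure rates with random constants. Mertikopoulos et al. (2020) bound the mean squared error of SGD given that it stays near a minimizer. Unstable equilibria are avoided almost surely if the noise is assumed to excite them (Pemantle, 1990; Brandière and Duflo, 1996). Escape times are known at a fixed noise level, for diffusions (Kifer, 1981; Yang et al., 2017) and for SGD with injected noise (Ge et al., 2015). We know of no earlier unconditional moment bound of the optimal order for Markovian SA with several attractors and saddles.

This paper makes four contributions:

- We prove unconditional $L_q$ rates for the last iterate without condition (1), recovering the mean squared error $k^{-\alpha}$ for all $\alpha\in(0,1]$.
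- We derive the Poisson regularity and the noise excitation from the algorithm. The gradient need only be measurable in the weights, so the Laplace spike is covered.
- We treat decaying learning rates $\epsilon_k$, for which the target is the exact posterior. The mean squared error is then governed by $\omega_k/\epsilon_k$, and we prove a lower bound of this order.
- We verify every condition on the mean field for conjugate updates with generic priors.

## 2 Stochastic Gradient MCMC

Let $\beta\in\mathbb R^d$ be the weights. The hidden variables $\theta$ lie in a closed convex set $\Theta\subset\mathbb R^{d'}$ with nonempty interior. Write $L(\beta,\theta)$ for the log posterior and $G(\beta,\theta,\mathcal B)$ for its stochastic gradient on a mini-batch $\mathcal B$. From a deterministic $(\beta_0,\theta_0)$, SGLD-SA iterates
$$\beta_{k+1}=\beta_k+\epsilon_kG(\beta_k,\theta_k,\mathcal B_k)+\sqrt{2\epsilon_k/\tau}\,\eta_k,\tag{2}$$
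$$\theta_{k+1}=(1-\omega_k)\theta_k+\omega_k\,g_{\theta_k}(\beta_{k+1}).\tag{3}$$
Here $(\mathcal B_k)$ and $(\eta_k)$ are independent i.i.d. sequences, $\eta_k\sim\mathcal N(0,I)$, $\tau>0$ is the inverse temperature, and $g$ takes values in $\Theta$. We use
$$\omega_k=A(k+B)^{-\alpha}\le1,\qquad\epsilon_k=\epsilon(k+1)^{-\gamma},\qquad0\le\gamma<\alpha\le1.\tag{4}$$

The *frozen chain* is (2) with $\theta_k\equiv\theta$. If $\gamma=0$, we let $\pi_\theta$ be its invariant law. If $\gamma>0$, we let $\pi_\theta\propto e^{\tau L(\cdot,\theta)}$.

## 3 Empirical Bayes with Several Equilibria

### 3.1 The spike-and-slab update

For classification with one sparse layer, the spike-and-slab Gaussian–Laplace (SSGL) model of Deng et al. (2019) has $\theta=(\rho,\kappa,\sigma,\delta)$ and
$$L(\beta,\theta)=L_0(\beta)-\sum_j\Big(\frac{\kappa_{0j}|\beta_j|}{\sigma}+\frac{\kappa_{1j}\beta_j^2}{2\sigma^2}\Big),$$
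where $L_0$ contains the log-likelihood and any weight decay. The update $g_\theta=(\tilde\rho,\tilde\kappa,\tilde\sigma,\tilde\delta)$ uses the inclusion probabilities
$$\tilde\rho_j=\frac1{1+e^{-\ell(\beta_j)}},\qquad\ell(x)=\log\frac{2v_0\delta}{(1-\delta)\sqrt{2\pi v_1}}+\frac{|x|}{\sigma v_0}-\frac{x^2}{2\sigma^2v_1}.\tag{5}$$
Further, $\tilde\kappa_{0j}=(1-\rho_j)/v_0$, $\tilde\kappa_{1j}=\rho_j/v_1$, and $\tilde\delta$ is an affine function of $\rho$. The scale $\tilde\sigma$ is the positive root of $c_1x^2-x\sum_j\kappa_{0j}|\beta_j|-\sum_j\kappa_{1j}\beta_j^2-c_2$. The numbers $v_0,v_1,c_1,c_2$ are positive constants.

### 3.2 Gradient-like mean fields

The mean field is $h(\theta)=\pi_\theta(g_\theta)-\theta$, and its zeros are the *equilibria*. Appendix A shows that $h$ has a Lipschitz derivative and that $\pi_\theta(g_\theta)$ is bounded. We call $h$ *gradient-like* if two conditions hold.

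- **(G1)** There are finitely many equilibria. Each lies in the interior of $\Theta$, and $Dh$ has no eigenvalue on the imaginary axis there.
- **(G2)** For some $R_*>\sup_\theta|\pi_\theta(g_\theta)|$, a continuous function $F$ on $\mathcal K=\Theta\cap\{|\theta|\le R_*\}$ strictly decreases along the nonconstant solutions of $\dot\theta=h(\theta)$.

At an equilibrium $\theta^*$, let $\Pi^u$ be the spectral projection of $Dh(\theta^*)$ for the eigenvalues with positive real part. The equilibrium is *stable* if $\Pi^u=0$. An unstable equilibrium is *excited* if $\beta\mapsto\Pi^ug_{\theta^*}(\beta)$ is not constant.

Condition (1) at an interior point is the special case with one stable equilibrium and $F=|\theta-\theta^*|^2$.

## 4 Convergence Analysis

The proof groups iterations on two time scales. Over one unit of sampler time, a comparison with Brownian motion gives mixing and a lower bound on the noise. Over one unit of SA time, the algorithm is a small random perturbation of a deterministic map. The key estimate is an exponential tail for the time spent near an unstable equilibrium. It holds even when the noise is degenerate and much smaller than the bias of the sampler.

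To describe that bias, set
$$b_k=0\quad(\gamma=0),\qquad b_k=\epsilon_k^{\varrho}\log^2(1/\epsilon_k)\quad(\gamma>0).$$
One may always take $\varrho=1/2$. One may take $\varrho=1$ if the Laplacian of the density $\pi_\theta$ is a signed measure whose total variation has all moments bounded uniformly in $\theta$. This includes the SSGL model when $\nabla L_0$ is Lipschitz.

**Theorem 1 ($L_q$ convergence rate).** *Let $q\ge2$ and let Assumptions 1–4 in Appendix A.1 hold. If $\alpha=1$, let $A$ be sufficiently large. Then $\theta_k$ converges almost surely to a random stable equilibrium $\theta_\infty$, and there is a constant $C$ such that, for all $k$,*
$$\big(\mathbb E|\theta_k-\theta_\infty|^q\big)^{2/q}\le C\Big(\frac{\omega_k}{\epsilon_k}+b_k^2\Big).\tag{6}$$
*If $g_{\theta^*}$ is nonconstant at every stable equilibrium $\theta^*$, then there is $c>0$ such that, for all large $k$,*
$$\mathbb E|\theta_k-\theta_\infty|^2\ge c\,\frac{\omega_k}{\epsilon_k}.\tag{7}$$

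For a constant learning rate, (6) is the rate $k^{-\alpha}$ of Deng et al. (2019). The two bounds match when $\gamma=0$ or $\gamma>\alpha/(1+2\varrho)$. For example, the simulations in that paper use $\alpha=0.7$ and $\gamma=1/3$. With $\varrho=1$, the exact order for this schedule is $k^{-11/30}$. Taking $\alpha=1$ instead gives $O(k^{-2/3}\log^4k)$, which is the rate of Teh et al. (2016) for plain SGLD averages up to logarithms.

Since the limit is random, the samples converge to a mixture.

**Corollary 1.** *Under the conditions for (6) with $q=4$, and for $k\ge2$,*
$$\Big\|\mathrm{Law}(\beta_k,\theta_\infty)-\sum_{\theta^*}\mathbb P(\theta_\infty=\theta^*)\,\pi_{\theta^*}\otimes\delta_{\theta^*}\Big\|_{\rm TV}\le C\sqrt{\log k}\,\Big(\sqrt{\omega_k/\epsilon_k}+b_k\Big).$$

Our hypotheses are stronger than those of Deng et al. (2019) in some respects. We require two derivatives in $\theta$, continuity of $g$ in $\beta$, and all moments of the gradient noise, uniformly in $\theta$. Assumptions 2 and 3 hold for the SSGL model if $L_0$ is dissipative, its finitely many mini-batch gradients grow at most linearly, and $\delta$ stays in a compact subinterval of $(0,1)$.

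## 5 Applications

The statements of this section are made under Assumptions 1–3 and are proved in Appendix C.

### 5.1 Automatic excitation

The SSGL noise is degenerate, because $\tilde\kappa$ and $\tilde\delta$ do not depend on the sample. It nevertheless excites every unstable equilibrium.

**Proposition 1.** *Suppose that $g_\theta$ does not depend on $\theta$, or that it is the SSGL update. Then every unstable equilibrium in the interior of $\Theta$ is excited.*

### 5.2 A single spike-and-slab weight

Take $d=1$, $L_0(\beta)=-(\beta-y)^2/2$ and $\tau=\sigma=v_1=1$. Fix $\delta$, put $\kappa=\tilde\kappa(\rho)$, and update $\theta=\rho\in[0,1]$ by (3) and (5).

**Proposition 2.** *For almost every $\delta$, this model satisfies Assumption 4. Suppose that $\delta\in[1/4,3/4]$, that $v_0=y^{-2}$ with $y$ large, and, if $\gamma=0$, that $\epsilon$ is sufficiently small. Then there are at least three equilibria, so (1) fails.*

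### 5.3 Conjugate updates

We call the update *conjugate* if $\Theta=\mathbb R^{d'}$ and
$$L(\beta,\theta)=L_1(\beta)+\langle\nabla\Xi(\theta),S(\beta)\rangle,\qquad g_\theta(\beta)=S(\beta)+\mu,$$
where $\Xi$ is smooth with positive definite Hessian and $\mu\in\mathbb R^{d'}$ encodes the prior.

**Proposition 3.** *For Lebesgue-almost every $\mu$, a conjugate update satisfies Assumption 4 when $\gamma>0$, and also when $\gamma=0$ and $\epsilon$ is sufficiently small.*

No log-concavity is required. An example is the SSGL model with fixed $\sigma$ and fixed prior inclusion probabilities $\delta_j$, in which (3) averages the log-odds $\ell(\beta_j)$ instead of the probabilities. There $\rho_j=(1+e^{-\theta_j})^{-1}$, $\kappa=\tilde\kappa(\rho)$, $\Xi(\theta)=\sum_j\log(1+e^{\theta_j})$, and $\mu_j$ is the constant term of $\ell$.

## 6 Conclusion

SGLD-SA keeps its convergence rate in the presence of several attractors and saddles, and no Poisson assumption is needed. For conjugate updates with generic priors, the result involves no hypothesis on the mean field. For the original SSGL update on a general network, we have proved excitation, but (G1) and (G2) remain assumptions. Our constants are not explicit and may grow exponentially with the dimension.

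## References

- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- O. Bencheikh and B. Jourdain. Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. *SIAM J. Numer. Anal.*, 2022.
- A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.*, 1996.
- V. De Bortoli, A. Durmus, M. Pereyra and A. F. Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Stat. Comput.*, 2021.
- B. Delyon, M. Lavielle and E. Moulines. Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.*, 1999.
- W. Deng, X. Zhang, F. Liang and G. Lin. An adaptive empirical Bayesian method for sparse deep learning. *NeurIPS*, 2019.
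- W. Deng, G. Lin and F. Liang. A contour stochastic gradient Langevin dynamics algorithm for simulations of multi-modal distributions. *NeurIPS*, 2020.
- W. Deng, S. Liang, B. Hao, G. Lin and F. Liang. Interacting contour stochastic gradient Langevin dynamics. *ICLR*, 2022.
- G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.*, 2015.
- R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.
- S. Gruffaz, K. Kim, A. Durmus and J. Gardner. Stochastic approximation with biased MCMC for expectation maximization. *AISTATS*, 2024.
- M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- B. Karimi, B. Miasojedow, E. Moulines and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019.
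- Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.*, 1981.
- J. Li, Y. Luo and X. Zhang. Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833, 2026.
- F. Liang, S. Kim and Y. Sun. Extended fiducial inference: toward an automated process of statistical inference. arXiv:2407.21622, 2024.
- P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.
- M. Pelletier. Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. *Ann. Appl. Probab.*, 1998.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- V. Ročková and E. George. EMVS: the EM approach to Bayesian variable selection. *J. Amer. Statist. Assoc.*, 2014.
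- V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.
- Y. W. Teh, A. Thiery and S. Vollmer. Consistency and fluctuations for stochastic gradient Langevin dynamics. *JMLR*, 2016.
- M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
- J. Yang, W. Hu and C. J. Li. On the fast convergence of random perturbations of the gradient flow. arXiv:1706.00837, 2017.

# Supplementary Material

Appendix A states the assumptions and studies the sampler. Appendix B proves Theorem 1 and Corollary 1, and Appendix C proves the propositions.

## A Properties of the Sampler

### A.1 General Assumptions

Let $V(\beta)=(1+|\beta|^2)^{1/2}$.

**Assumption 1 (Step sizes).** The schedules are given by (4), with $\epsilon\le\bar\epsilon$. The threshold $\bar\epsilon>0$ is fixed after Lemma 1. It depends only on $q,\alpha,\gamma,\tau,d$ and the constants in Assumptions 2 and 3.

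**Assumption 2 (Growth and regularity).** The function $L(\cdot,\theta)$ is locally Lipschitz, and $\mathbb EG(\beta,\theta,\mathcal B)=\nabla_\beta L(\beta,\theta)$ for almost every $\beta$. The maps $G$ and $g$ are measurable and $C^2$ in $\theta$, and $g$ is continuous in $\beta$. There are constants $M,p_0\ge1$ and a variable $M_{\mathcal B}$ with all moments finite such that
$$|G|\le M_{\mathcal B}V,\qquad|\partial_\theta^jG|\le M_{\mathcal B}V^{p_0}\ \ (j=1,2),\qquad|\partial_\theta^jg|\le MV^{p_0}\ \ (j=0,1,2).$$

**Assumption 3 (Dissipativity).** For some $m>0$ and all $\beta,\theta$, we have $\langle\mathbb EG(\beta,\theta,\mathcal B),\beta\rangle\le M-m|\beta|^2$.

**Assumption 4 (Mean field).** The field $h$ is gradient-like, and its unstable equilibria are excited.

Replacing $(L,G,\epsilon)$ by $(\tau L,\tau G,\epsilon/\tau)$, we assume $\tau=1$. We take $\bar\epsilon\le1/4$, and $A\ge4$ if $\alpha=1$.

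The constants $c,C>0$ and $\lambda\in(0,1)$ may change between lines and may depend on a moment order $p$. **In Lemmas 1–10 they do not depend on $A$ or $B$**, although the threshold in "for large $n$" may. In Lemmas 1–4 they do not depend on $\epsilon$ either. The letter $\nu$ denotes an exponent that depends only on $p_0$. We write $\|\cdot\|_p$ for the norm in $L_p(\mathbb P)$, and
$$|f|_p=\sup\frac{|f|}{V^p},\qquad[f]_p=\sup_{x,y}\frac{|f(x)-f(y)|}{V^p(x)+V^p(y)}.$$
Thus $[f]_p\le|f|_p$ and $|f-f(0)|_p\le2[f]_p$.

Let $k_0=0$, and let $k_{n+1}$ be the first index with $\sum_{k_n\le k<k_{n+1}}\epsilon_k\ge1$. We call $I_n=\{k_n,\dots,k_{n+1}-1\}$ the $n$-th *block*, and set
$$x_n=\beta_{k_n},\qquad\vartheta_n=\theta_{k_n},\qquad a_n=\sum_{k\in I_n}\omega_k.$$
We write $\mathbb E_n$ for expectation given the history up to time $k_n$. A block has $o(k_n)$ steps, so $\epsilon_k$ and $\omega_k$ are constant on it up to a factor $1+o(1)$. For large $n$, it follows that $a_n$ is within a factor $2$ of $\omega_{k_n}/\epsilon_{k_n}$, a sequence that is eventually decreasing.

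### A.2 Moments and Mixing

**Lemma 1 (Uniform moments).** *Let $p\ge2$ and let $\epsilon$ be small enough, depending on $p$. For both SGLD-SA and the frozen chain,*
$$\mathbb E_lV^p(\beta_k)\le C+\lambda^{n-l}V^p(x_l)\qquad(n\ge l,\ k\ge k_n).$$

*Proof.* Taylor's formula gives
$$V^p(\beta+z)\le V^p+pV^{p-2}\langle\beta,z\rangle+C(V^{p-2}|z|^2+|z|^p),$$
where $V=V(\beta)$. By Assumptions 2 and 3, the conditional mean after one step is therefore at most
$$V^p+p\epsilon_kV^{p-2}(M-m|\beta|^2)+C\epsilon_k^2V^p+C\epsilon_kV^{p-2}\le(1-c\epsilon_k)V^p+C\epsilon_k.$$
Iterating proves the claim. ∎

We use only finitely many orders $p$, determined by $q,\alpha,\gamma,p_0$, and we fix $\bar\epsilon$ so that Lemma 1 covers them all.

By (3), $\theta_k$ is a convex combination of any earlier iterate and the subsequent values $g_{\theta_j}(\beta_{j+1})$, the latter having weights at most $\omega_j$. Hence $\sup_k\|\theta_k\|_p\le C$ and, for large $l$,
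$$(\mathbb E_l|\theta_k|^p)^{1/p}\le|\vartheta_l|+C+Ca_lV^{p_0}(x_l)\qquad(k\ge k_l).\tag{8}$$

**Lemma 2 (Comparison with Brownian motion).** *Condition on a history with $|x_n|\le R$. Let $\mathsf P$ be the law of $(\mathcal B_k,\beta_{k+1})_{k\in I_n}$ under SGLD-SA or the frozen chain. Let $\mathsf Q$ be its law when $G$ is deleted from (2). Then $\mathsf Q(E)\ge c$ implies $\mathsf P(E)\ge c'$, where $c'>0$ depends on $c$ and $R$ but not on $n$ or $E$.*

*Proof.* The $\theta_k$ are functions of the path. The chain rule for relative entropy gives $\mathrm{KL}(\mathsf Q\|\mathsf P)=\frac14\sum_{k\in I_n}\epsilon_k\mathbb E_{\mathsf Q}|G|^2\le C(1+R^2)$. Data processing gives $\mathsf Q(E)\log(1/\mathsf P(E))\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\log2$. ∎

Let $P_n=P_{n,\theta}$ be the kernel of the frozen chain over block $n$. The next proof is the argument of Hairer and Mattingly (2011).

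**Lemma 3 (Mixing).** *Uniformly in $\theta$, we have $[P_l\cdots P_{n-1}f]_p\le C\lambda^{n-l}[f]_p$.*

*Proof.* By Lemma 1, $P_nV^p\le\lambda V^p+C_0$. Put $\Sigma=V^p(x)+V^p(y)$, and suppose first that $\Sigma\le4C_0/(1-\lambda)$. Under $\mathsf Q$, the endpoints from $x$ and $y$ are Gaussian with bounded means and a common covariance between $2I$ and $4I$. For every Borel set, either the set or its complement has probability at least $c$ under both Gaussians. Lemma 2 therefore gives $\|P_n(x,\cdot)-P_n(y,\cdot)\|_{\rm TV}\le1-c'$.

Consider the distance $(2+t\Sigma)\mathbf 1_{x\ne y}$ with $t=c'/(2C_0)$. Under a maximal coupling, its mean after one block is at most $2-c'+t\lambda\Sigma$ in the case above. Otherwise it is at most $2+t(1+\lambda)\Sigma/2$. Every $P_n$ thus contracts the associated Lipschitz seminorm by a common factor less than one. That seminorm is equivalent to $[\cdot]_p$. ∎

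### A.3 Poisson Equation and Bias

Let $\bar g_{l,n}(\theta,x)$ be the mean of $a_n^{-1}\sum_{k\in I_n}\omega_kg_\theta(\beta_{k+1})$ for the frozen chain with $x_l=x$. Define
$$\bar g_n(\theta)=\bar g_{0,n}(\theta,\beta_0)\in\Theta,\qquad h_n(\theta)=\bar g_n(\theta)-\theta,\qquad U_l=\sum_{n\ge l}a_n(\bar g_{l,n}-\bar g_n).$$

**Lemma 4 (Solution of the Poisson equation).** *The maps $\bar g_n$ and their first two derivatives are uniformly bounded. For large $n$, we have $|U_n|+|\partial_\theta U_n|\le Ca_nV^\nu$ and*
$$U_n-P_nU_{n+1}=a_n(\bar g_{n,n}-\bar g_n).\tag{9}$$

*Proof.* Given the mini-batches, a frozen block started at $x$ has a density that is a product of Gaussian densities. Its score and the derivative of its score are
$$\sum_{k\in I_n}\sqrt{\epsilon_k/2}\;\eta_k^\top\partial_\theta G\qquad\text{and}\qquad\sum_{k\in I_n}\Big(\sqrt{\epsilon_k/2}\;\eta_k^\top\partial^2_\theta G-\frac{\epsilon_k}2\,\partial_\theta G^\top\partial_\theta G\Big).$$
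By Burkholder's inequality and Lemma 1, their $L_p$ norms are at most $CV^{p_0}(x)$ and $CV^{2p_0}(x)$.

For fixed mini-batches, linear growth of $G$ gives the density a Gaussian envelope that is uniform in $\theta$. We may therefore differentiate expectations of polynomially growing functionals twice. The moment bounds give the uniform integrability needed to average these derivatives over the mini-batches. Since $\partial_\theta^jP_n$ annihilates constants,
$$|(\partial^j_\theta P_n)f|_{p+2p_0}\le C[f]_p\qquad(j=1,2).$$
Likewise, $|\partial_\theta^j\bar g_{n,n}|\le CV^\nu$ for $j\le2$.

Suppose $|\partial_\theta^jf_\theta|_p\le1$ for $j\le2$, and expand $\partial_\theta^j(P_l\cdots P_{n-1}f_\theta)$ by the product rule. There are at most $(n-l+1)^2$ terms. By Lemma 3, each has seminorm at most $C\lambda^{n-l}$. At most $2(n-i+1)$ terms have $P_i$ as their leftmost differentiated kernel, and each of those has norm at most $C\lambda^{n-i}$. The term with no differentiated kernel is bounded by Lemma 1. Hence, after increasing $\lambda$,
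$$|\partial_\theta^j(P_l\cdots P_{n-1}f_\theta)|_{p+4p_0}\le C,\qquad[\partial_\theta^j(P_l\cdots P_{n-1}f_\theta)]_{p+4p_0}\le C\lambda^{n-l}.\tag{10}$$

Taking $f_\theta=\bar g_{n,n}(\theta,\cdot)$ bounds $\bar g_n$ and its derivatives. It also shows that $\tilde f_\theta=\bar g_{l,n}(\theta,\cdot)-\bar g_{l,n}(\theta,0)$ and its first two derivatives are at most $C\lambda^{n-l}V^\nu$. Now
$$\bar g_{l,n}-\bar g_n=\tilde f_\theta-(P_0\cdots P_{l-1}\tilde f_\theta)(\beta_0),$$
so (10) gives a bound of the same form for this difference. Summing over $n$ bounds $U_l$ and its derivative. Identity (9) follows from the Markov property. ∎

The next lemma uses heat-kernel smoothing, in the spirit of Bencheikh and Jourdain (2022). We have not tried to optimize its logarithms. Write $\pi^0_\theta\propto e^{L(\cdot,\theta)}$.

**Lemma 5 (Bias).** *For the frozen chain with $x_l=x$, and for $k_n\le k\le k_{n+1}$ with $n\ge l$,*
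$$|\mathbb Ef(\beta_k)-\pi_\theta f|\le C|f|_p\big(\lambda^{n-l}V^p(x)+b_k\big).\tag{11}$$
*If $\gamma=0$, then also $|\pi_\theta f-\pi_\theta^0f|\le C|f|_p\,\epsilon^{1/2}\log^2(1/\epsilon)$, with $C$ independent of $\epsilon$.*

*Proof.* For $\gamma=0$, Lemmas 1 and 3 give the existence and uniqueness of $\pi_\theta$, together with (11). It remains to compare the chain with $\pi=\pi^0_\theta$.

By dissipativity, $\pi$ has Gaussian tails, and $\int\operatorname{div}(\beta V^p\pi)=0$ bounds its moments uniformly in $\theta$. Let $H_t$ be convolution with $\mathcal N(0,2tI)$. For $t\le1$,
$$|\pi(H_tf-f)|\le Ct^\varrho|f|_p.\tag{12}$$
For $\varrho=1/2$ this follows from $\int V^p|\nabla\pi|\le C$. For $\varrho=1$ it follows from $H_t\pi-\pi=\int_0^tH_u\Delta\pi\,du$.

Let $T_kf(x)=\mathbb Ef(x+\epsilon_kG(x,\theta,\mathcal B))$, so that the one-step kernel is $T_kH_{\epsilon_k}$. Fix $|f|_p\le1$ and $k'\le k''$ in one block. We may assume that the learning rates in this block are within a factor $2$ of $e=\epsilon_{k'}$. This excludes only finitely many blocks, and none if $\gamma=0$. Define
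$$v_{k''}=H_{\epsilon_{k''}}f,\qquad v_{k-1}=H_{\epsilon_{k-1}}T_kv_k\quad(k'\le k\le k''),$$
with $\epsilon_{-1}=\epsilon_0$. Then $|v_k|_p\le C$, and $T_{k'}v_{k'}$ is the image of $f$ under the steps $k',\dots,k''$.

We first bound the sums $S_1=\sum\epsilon_k|\nabla v_k|_{p+1}$ and $S_2=\sum\epsilon_k|\nabla^2v_k|_{p+2}$, taken over $k'\le k\le k''$. They are finite because each $v_k$ is a Gaussian convolution. We have $|T_jv_j-v_j|_{p+2}\le C\epsilon_j|\nabla v_j|_{p+1}$ and
$$v_k=H_{\epsilon_k+\dots+\epsilon_{k''}}f+\sum_{j=k+1}^{k''}H_{\epsilon_k+\dots+\epsilon_{j-1}}(T_jv_j-v_j).$$
Since $|\nabla^2H_tv|_{p+2}\le Ct^{-1}|v|_{p+2}$ for $t\le2$, it follows that $S_2\le C(1+S_1)\log(1/e)$. Taylor's formula on the ball of radius $u/V(x)$ about $x$ gives $S_1\le C(u^{-1}+uS_2)$ for $0<u\le1$. Choosing $u=c/\log(1/e)$ yields
$$S_1+S_2\le C\log^2(1/e).$$

Next, with $v=v_k$, write
$$\pi v_{k-1}-\pi v_k=\pi(H_{\epsilon_{k-1}}v-v)+\pi(T_kv-v)+\pi\big((H_{\epsilon_{k-1}}-I)(T_kv-v)\big).$$
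Each term is estimated separately.

- By (12) applied to $\Delta v$, the first is $\epsilon_{k-1}\pi(\Delta v)+O(e^{1+\varrho}|\nabla^2v|_{p+2})$.
- By Taylor's formula, the second is $\epsilon_k\pi(\nabla L\cdot\nabla v)+O(e^2|\nabla^2v|_{p+2})$.
- By (12), the third is $O(e^{1+\varrho}|\nabla v|_{p+1})$.

Integration by parts gives $\pi(\Delta v+\nabla L\cdot\nabla v)=0$, and $|\epsilon_k-\epsilon_{k-1}|\le Ce^2$. Summing over $k$ and using (12) at both ends, we obtain
$$|\pi(T_{k'}v_{k'})-\pi f|\le Ce^\varrho\log^2(1/e).$$

Finally, let $P'$ be the kernel from time $k_n$ to time $k$. Then
$$\mathbb Ef(\beta_k)-\pi f=(\delta_x-\pi)P_l\cdots P_{n-1}P'f+\sum_{i=l}^{n-1}(\pi P_i-\pi)P_{i+1}\cdots P_{n-1}P'f+(\pi P'-\pi)f.$$
Each signed measure here annihilates constants, so Lemma 3 applies. For $\gamma>0$, we get (11) from $\sum_{i\le n}\lambda^{n-i}b_{k_i}\le Cb_k$. For $\gamma=0$, letting $n\to\infty$ gives the last assertion. ∎

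Lemmas 4 and 5 give
$$\sup_\Theta|h_n-h|\le C(\lambda^n+b_{k_n}).\tag{13}$$
By the Arzelà–Ascoli theorem, $Dh$ exists, is Lipschitz, and is the locally uniform limit of $Dh_n$. Similarly, (10) and (11) show that $\theta\mapsto\pi_\theta f$ is Lipschitz when $|f|_p<\infty$.

**Remark.** In the SSGL model with $\nabla L_0$ Lipschitz, $\Delta\pi=(\Delta L+|\nabla L|^2)\pi$. The measure $\Delta L$ is a bounded function plus bounded multiples of surface measure on the hyperplanes $\{\beta_j=0\}$. Since $\int_{\beta_j=0}V^p\pi\le\int|\partial_j(V^p\pi)|\le C$, the choice $\varrho=1$ is allowed.

## B Convergence Analysis

### B.1 Convergence of the Hidden Variables

Put $W_n=V(x_n)+|\vartheta_n|$. We write $Z=O_n(t)$ if $(\mathbb E_n|Z|^p)^{1/p}\le CtW_n^\nu$ for the orders $p$ in use. Define
$$Z_n=\sum_{k\in I_n}\omega_kg_{\vartheta_n}(\beta_{k+1})+U_{n+1}(\vartheta_n,x_{n+1}),\qquad D_n=Z_n-\mathbb E_nZ_n,\qquad u_n=U_n(\vartheta_n,x_n).$$

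**Lemma 6 (Noise decomposition).** *For large $n$,*
$$\vartheta_{n+1}=\vartheta_n+a_nh_n(\vartheta_n)+D_n+u_n-u_{n+1}+R_n,\tag{14}$$
*where $D_n$ and $u_n$ are $O_n(a_n)$, and $R_n=O_n(a_n^2)$.*

*Proof.* The bounds on $D_n$ and $u_n$ follow from Lemmas 1 and 4. By (3) and (8), $\max_{k_n\le k\le k_{n+1}}|\theta_k-\vartheta_n|=O_n(a_n)$. The bounds on $\partial_\theta g$ and $\partial_\theta U_{n+1}$ then give
$$\vartheta_{n+1}-\vartheta_n=Z_n-a_n\vartheta_n-u_{n+1}+O_n(a_n^2).$$
Let $\mathsf P'$ be the law of the block frozen at $\vartheta_n$. By (9), $\mathbb E_{\mathsf P'}Z_n=a_n\bar g_n(\vartheta_n)+u_n$. The true conditional law $\mathsf P$ satisfies
$$\mathrm{KL}(\mathsf P\|\mathsf P')=\frac14\sum_{k\in I_n}\epsilon_k\mathbb E_n|G(\beta_k,\theta_k,\mathcal B_k)-G(\beta_k,\vartheta_n,\mathcal B_k)|^2\le Ca_n^2W_n^\nu.$$
Relative entropy dominates the squared Hellinger distance. Hence, by Cauchy–Schwarz,
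$$|\mathbb E_{\mathsf P}Z_n-\mathbb E_{\mathsf P'}Z_n|^2\le2\big(\mathbb E_{\mathsf P}|Z_n|^2+\mathbb E_{\mathsf P'}|Z_n|^2\big)\mathrm{KL}(\mathsf P\|\mathsf P')\le Ca_n^4W_n^\nu.\qquad∎$$

From now on, $\nu\ge p_0$ is a fixed exponent for which Lemma 6 holds.

The noise $D_n$ contains the unknown function $U_{n+1}$. To bound it from below, we compare paths with the same endpoint, for which that term cancels.

**Lemma 7 (Excitation).** *Suppose that $f=v^\top g_{\theta^*}$ is not constant, and let $R>0$. There are $c,r_0>0$ such that, for large $n$,*
$$\mathbb E_n(v^\top D_n)^2\ge ca_n^2\quad\text{on }\{|\vartheta_n-\theta^*|\le r_0,\ |x_n|\le R\}.$$

*Proof.* Rescale $v$ so that $f(y_+)-f(y_-)=1$ for some points $y_\pm$. Under $\mathsf Q$, the block consists of grid values of a Brownian path on $[0,T]$, where $1\le T\le2$.

Fix a small $t>0$ and condition on an endpoint in the unit ball. Let $E_\pm$ be the event that the path stays in the ball of radius $R+|y_+|+|y_-|+2$ and satisfies $|f-f(y_\pm)|\le1/8$ throughout $[t,T-t]$. By continuity of $f$, each event contains a tube of fixed width around a piecewise linear path of bounded slope. The Cameron–Martin formula for the Brownian bridge gives each event conditional probability at least $c(t)>0$.

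Consider the weights $\omega_k/a_n$ for large $n$. The endpoint has weight at most $1/3$. The other grid points outside $[t,T-t]$ have total weight at most $3t$. For small $t$, the points in $[t,T-t]$ therefore have weight at least $1/2$. Thus $v^\top D_n/a_n$ on any path in $E_+$ exceeds its value on any path in $E_-$ by at least
$$\tfrac12\cdot\tfrac34-Ct-Cr_0\ge\tfrac14,$$
provided $t$ and $r_0$ are small. It follows that $|v^\top D_n|\ge a_n/8$ throughout one of the two events. Integrating over the endpoint gives $\mathsf Q(|v^\top D_n|\ge a_n/8)\ge c$. Lemma 2 transfers this bound to the true law. ∎

A *stretch* is a run of blocks $l\le n<l'$ with $\sum a_n\in[1/2,2]$. For a stretch, define
$$s^2=\frac{\omega_{k_l}}{\epsilon_{k_l}},\qquad\bar\vartheta_l=\vartheta_l,\qquad\bar\vartheta_{n+1}=\bar\vartheta_n+a_nh_n(\bar\vartheta_n),\qquad\zeta=\frac{\vartheta_{l'}-\bar\vartheta_{l'}}s.$$
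For large $l$, we have $\bar\vartheta_n\in\Theta$ and $s^2/4\le a_n\le2s^2$ throughout. We call the stretch *good* if $V(x_l)^{2\nu}\le1/s$.

**Lemma 8 (Noise over a stretch).** *For large $l$, we have $\max_{l\le n\le l'}\|\vartheta_n-\bar\vartheta_n\|_p\le Cs$.*

*Let $\theta^*$ be an equilibrium, and let $\Pi\in\{I,\Pi^u\}$ be such that $\Pi g_{\theta^*}$ is not constant. For each small $r>0$ and all large $l$, on the event that the stretch is good and $|\vartheta_l-\theta^*|\le r$,*
$$\mathbb E_l|\zeta|^4\le C,\qquad|\mathbb E_l\zeta|\le Cr,\qquad\mathbb E_l|\Pi\zeta|^2\ge c.\tag{15}$$
*These constants do not depend on $r$.*

*Proof.* In this proof, $\|\cdot\|_p$ is either the unconditional norm or the conditional norm on the stated event. In both cases, Lemma 1 and (8) give $\|W_n^\nu\|_p\le C(1+\lambda^{n-l}s^{-1/2})$. The stretch contains $\asymp s^{-2}$ blocks. Burkholder's and Minkowski's inequalities therefore give
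$$\Big\|\sum_{i=l}^{n-1}D_i\Big\|_p\le Cs,\qquad\Big\|u_l-u_n+\sum_{i=l}^{n-1}R_i\Big\|_p\le Cs^{3/2}.$$
Let $e_n=\vartheta_n-\bar\vartheta_n$. The $h_n$ are uniformly Lipschitz, so (14) and Gronwall's inequality yield $\|e_n\|_p\le Cs$. This proves both moment bounds.

Now work conditionally, and put $J=Dh(\theta^*)$. For large $l$, we have $|\bar\vartheta_n-\theta^*|\le Cr$ and
$$|h_n(\vartheta_n)-h_n(\bar\vartheta_n)-Je_n|\le C(r+|e_n|)|e_n|.$$
Define $e^0_l=0$ and $e^0_{n+1}=(I+a_nJ)e^0_n+D_n$. A second use of Gronwall's inequality gives
$$\|e_{l'}-e^0_{l'}\|_2\le C(rs+s^{3/2})\le Crs.\tag{16}$$
Since $\mathbb E_le^0_{l'}=0$, the bound on the mean follows.

We have $e^0_{l'}=\sum_n\Gamma_nD_n$, where $\Gamma_n=\prod_{n<i<l'}(I+a_iJ)$. These matrices commute with $\Pi$ and have uniformly bounded inverses. Orthogonality of martingale differences gives
$$\mathbb E_l|\Pi e^0_{l'}|^2\ge c\sum_n\mathbb E_l|\Pi D_n|^2.$$
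In the second half of the stretch, $\mathbb E_lV(x_n)\le C$. Choose $R$ so that $|x_n|\le R$ has conditional probability at least $3/4$ there. Take $r_0$ from Lemma 7, applied to a nonconstant coordinate of $\Pi g_{\theta^*}$. If $r$ is small and $l$ is large, then $|\vartheta_n-\theta^*|\le r_0$ also has conditional probability at least $3/4$. Thus at least $cs^{-2}$ terms of the sum exceed $cs^4$. Together with (16), this proves the last bound in (15). ∎

Let $n_j$ be the first $n$ with $\sum_{i<n}a_i\ge j$, and set $X_j=\vartheta_{n_j}$. For large $j$, the blocks $n_j\le n<n_{j+1}$ form a stretch, whose quantities we denote by $s_j$ and $\zeta_j$. Then
$$X_{j+1}=\Psi_j(X_j)+s_j\zeta_j,\tag{17}$$
where the deterministic map $\Psi_j$ is a composition of the Euler steps $\theta\mapsto\theta+a_nh_n(\theta)$.

Let $\Phi$ be the time-one map of $\dot\theta=h(\theta)$. It preserves the convex set $\mathcal K$, because $h(\theta)+\theta\in\mathcal K$. Convergence of Euler's method, applied also to the variational equation, gives $\Psi_j\to\Phi$ uniformly on $\mathcal K$ and in $C^1$ near each equilibrium.

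At each equilibrium, put $J=Dh(\theta^*)$ and split vectors into unstable and stable parts, $y=y^u+y^s$. Choose an inner product that makes this splitting orthogonal and satisfies
$$|e^Jy^u|\ge(1+2\chi)|y^u|,\qquad|e^Jy^s|\le(1-2\chi)|y^s|,$$
with a common $\chi\in(0,1/4]$. Local arguments use this norm, and $\mathcal U_r(\theta^*)$ denotes its closed ball of radius $r$. On that ball, $\|D\Psi_j-e^J\|\le Cr$ for large $j$.

Let $\bar s_j=s_j+b_{k_{n_j}}$. Across a stretch, $k$ grows by a factor tending to $1$ if $\alpha<1$, and to $e^{1/A}$ if $\alpha=1$. Taking $A$ large in the latter case, we have for large $j$
$$1\le s_j/s_{j+1}\le1+\chi,\qquad\bar s_j/\bar s_{j+1}\le1+\chi.\tag{18}$$

**Lemma 9 (Escape from unstable equilibria).** *Let $\theta^*$ be unstable and let $r$ be small. For all large $i$ and all integers $t\ge0$,*
$$\mathbb P\big(X_j\in\mathcal U_r(\theta^*)\text{ and stretch }j\text{ is good for all }i\le j\le i+t\big)\le Cs_{i+t}^{-2}e^{-ct}.$$

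*Proof.* **Step 1: removing the bias.** The displacement $\Psi_j(\theta^*)-\theta^*$ may be much larger than $s_j$. We therefore center the process on a deterministic orbit, obtained by the Lyapunov–Perron method. Write $\Psi_j(\theta^*+z)=\theta^*+e^Jz+f_j(z)$. Then $f_j(0)\to0$, and $f_j$ is $Cr$-Lipschitz on $\{|z|\le r\}$. For small $r$ and large $j_0$, the map
$$(z_j)_{j\ge j_0}\longmapsto\Big(\sum_{j_0\le i<j}e^{(j-1-i)J}f_i^s(z_i)-\sum_{i\ge j}e^{(j-1-i)J}f_i^u(z_i)\Big)_{j\ge j_0}$$
is a contraction of the ball of radius $r$ in $\ell^\infty$. Its fixed point satisfies $\theta^*+z_{j+1}=\Psi_j(\theta^*+z_j)$.

Set $y_j=(X_j-\theta^*-z_j)/s_j$. When $X_j\in\mathcal U_r(\theta^*)$,
$$y_{j+1}=\frac{s_j}{s_{j+1}}\big(e^Jy_j+w_j+\zeta_j\big),\qquad|w_j|\le Cr|y_j|,$$
where $w_j$ is a function of $X_j$.

**Step 2: a scalar drift.** Let $\psi(u)=(1+|u|^2)^{1/2}$ and $Y_j=\psi(y_j^u)-\varsigma|y_j^s|$, with $\varsigma\in(0,1)$ chosen below. Write $\mathbb E'=\mathbb E_{n_j}$, and suppose that $X_j\in\mathcal U_r(\theta^*)$ and that stretch $j$ is good.

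The function $\psi$ is $1$-Lipschitz and satisfies $\nabla^2\psi\succeq\psi^{-3}I$. By (15) and truncation, $\mathbb E'[|\zeta_j^u|^2(1+|\zeta_j^u|)^{-3}]\ge c$. Taylor's formula then gives
$$\mathbb E'\psi(u+\zeta_j^u)\ge\psi(u)+c(1+|u|)^{-3}-Cr.$$
For $u$ in the unstable subspace, we also have $\psi(e^Ju)-\psi(u)\ge c|u|^2/(1+|u|)$. Since $x^2/(1+x)+(1+x)^{-3}\ge c(1+x)$ for $x\ge0$, these bounds and (18) imply
$$\mathbb E'\psi(y_{j+1}^u)\ge\psi(y_j^u)+c(1+|y_j^u|)-Cr(1+|y_j|).$$
For the stable part, (15) and (18) give
$$\mathbb E'|y^s_{j+1}|\le(1-\chi)|y_j^s|+Cr|y_j|+C.$$
Choose $\varsigma$ small, and then $r$ small relative to $\varsigma$. For some $c_*\in(0,1]$ and $C_*<\infty$, we obtain
$$\mathbb E'Y_{j+1}\ge Y_j+c_*(1+|Y_j|),\qquad\mathrm{Var}'(Y_{j+1})\le C_*.\tag{19}$$
The variance bound holds because $Y_{j+1}$ is a uniformly Lipschitz function of $\zeta_j$.

**Step 3: a supermartingale.** For $K\ge1$, let $\phi(x)=\sqrt{K^2+x^2}-x$. This function is positive and decreasing, with
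$$(\log\phi)'(x)=-\frac1{\sqrt{K^2+x^2}},\qquad\phi(x)\ge\frac{K^2}{2\sqrt{K^2+x^2}}.$$
Put $\bar Y=\mathbb E'Y_{j+1}$. Jensen's inequality and (19) give
$$\mathbb E'\phi(Y_{j+1})\le\sqrt{K^2+\bar Y^2+C_*}-\bar Y\le(1+C_*/K^2)\,\phi(\bar Y).$$
Integrating $(\log\phi)'$ gives
$$\frac{\phi(\bar Y)}{\phi(Y_j)}\le\exp\Big(-\frac{c_*(1+|Y_j|)}{K+2(1+|Y_j|)}\Big)\le e^{-c_*/(K+2)}.$$
For a large fixed $K$, it follows that $\mathbb E'\phi(Y_{j+1})\le e^{-c}\phi(Y_j)$.

Let $E_t$ be the event in the lemma. Iterating gives $\mathbb E[\phi(Y_{i+t})\mathbf 1_{E_t}]\le e^{-ct}\,\mathbb E[\phi(Y_i)\mathbf 1_{E_0}]$. Whenever $X_j\in\mathcal U_r(\theta^*)$, we have $|Y_j|\le C/s_j$, and hence $cs_j\le\phi(Y_j)\le C/s_j$. Since $s_i\ge s_{i+t}$, the claim follows. ∎

Fix $r$ small enough that Lemma 9 holds and that the following two conditions are met.

- The balls $\mathcal U_r(\theta^*)$ are disjoint and lie in $\mathcal K$, and the image of each under $\Phi$ is disjoint from all the others.
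- On each stable ball, $\Phi$ and all $\Psi_j$ with $j$ large are $(1-\chi)$-Lipschitz.

An *$\iota$-orbit* is a sequence $(\xi_j)$ in $\mathcal K$ with $|\xi_{j+1}-\Phi(\xi_j)|\le\iota$. The next lemma is a counting version of a standard Lyapunov argument (see Benaïm, 1999).

**Lemma 10 (Time away from equilibria).** *There are $\iota>0$ and $N$ such that every $\iota$-orbit has at most $N$ terms outside the balls. Such an orbit never leaves a stable ball and never steps directly from one ball to another.*

*Proof.* The last two properties hold for small $\iota$ by the choice of $r$.

By compactness, $F-F\circ\Phi\ge c_0>0$ on the part of $\mathcal K$ outside the balls. Let $n_*$ be the number of equilibria, and put $t=c_0/(8n_*)$. Choose smaller open balls on which $F$ and $F\circ\Phi$ are within $t/2$ of the value at the center. Outside these, $F-F\circ\Phi\ge c_0'>0$. Take $\iota$ so small that a displacement of size $\iota$ in $\mathcal K$ changes $F$ by at most $\min(c_0',t/2)$.

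Let $\tilde F$ be the composition of $F$ with a continuous function that has slope $0$ within distance $t$ of the values $F(\theta^*)$, and slope $1$ elsewhere. A step from one of the smaller balls leaves $\tilde F$ unchanged. No other step increases it. A step from outside the original balls decreases it by at least $c_0-t/2-2tn_*\ge c_0/2$. Since $\tilde F$ is bounded, the number of such steps is bounded. ∎

**Proof of Theorem 1.** Constants $C$ may now depend on $A$ and $B$. The number $N$ and the exponent $c$ in Lemma 9 do not. Set
$$\Lambda=\max\{(2q+3)(N+1)/c,\ 1/\chi\},\qquad t_i=\lceil\Lambda\log(1/s_i)\rceil.$$
If $\alpha<1$, then $s_j\asymp j^{-(\alpha-\gamma)/(2-2\alpha)}$. If $\alpha=1$, then $s_j\asymp e^{-(1-\gamma)j/(2A)}$, and we require $A\ge4\Lambda$. In both cases, $2t_i\le i/2$ for large $i$.

**(i) The iterates form an $\iota$-orbit.** Choose $R_0$ strictly between $\sup_\theta|\pi_\theta(g_\theta)|$ and $R_*$. For large $n$, we have $|\bar g_n|\le R_0$. Also $\prod(1-a_n)\le1/2$ over stretch $j$ for large $j$. Hence
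$$(|X_{j+1}|-R_0)_+\le\tfrac12(|X_j|-R_0)_++s_j|\zeta_j|.$$
Lemma 8 and (18) give $\|(|X_j|-R_0)_+\|_p\le Cs_j$.

Let $\Omega_i'$ be the event that, for every $j\ge i/2$, stretch $j$ is good, $X_j\in\mathcal K$, and $s_j|\zeta_j|\le\iota/2$. By Markov's inequality,
$$1-\mathbb P(\Omega_i')\le C\sum_{j\ge i/2}s_j^{p/(2\nu)}\le Cs_i^{2q},$$
for an order $p$ depending only on $q,\alpha,\gamma,\nu$. For large $i$, the sequence $(X_j)_{j\ge i/2}$ is an $\iota$-orbit on $\Omega'_i$.

**(ii) A stable ball is reached.** Let $\Omega_i\subset\Omega_i'$ be the event that, in addition, $X_{i-t_i}$ lies in a stable ball. On $\Omega_i'\setminus\Omega_i$, Lemma 10 shows that $[i-2t_i,i-t_i]$ contains at least $(t_i+1-N)/(N+1)$ consecutive indices spent in one unstable ball. Lemma 9 and a union bound show that this has probability at most
$$Ct_i\,s_i^{-2}e^{-ct_i/(N+1)}\le Cs_i^{2q}.$$
Therefore $\mathbb P(\Omega_i^c)\le Cs_i^{2q}$.

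**(iii) Upper bound.** On $\Omega_i$, all $X_j$ with $j\ge i-t_i$ lie in one stable ball, say with center $\theta^*$. By (13) and (17),
$$|X_{j+1}-\theta^*|\le(1-\chi)|X_j-\theta^*|+C\bar s_j(1+|\zeta_j|).\tag{20}$$
The last term tends to zero almost surely, by the Borel–Cantelli lemma. Since $\mathbb P(\Omega_i)\to1$, the sequence $X_j$ converges almost surely to a stable equilibrium $\theta_\infty$, which equals $\theta^*$ on $\Omega_i$.

Iterating (20) pathwise and using (18), we obtain
$$\|(X_i-\theta_\infty)\mathbf 1_{\Omega_i}\|_q\le C(1-\chi)^{t_i}+C\bar s_i\sum_{u\ge0}(1-\chi^2)^u\le C\bar s_i.$$
On the complement, Cauchy–Schwarz and the uniform moment bound give $\|(X_i-\theta_\infty)\mathbf 1_{\Omega_i^c}\|_q\le Cs_i$.

For $k$ in block $n$ of stretch $i$, write
$$\theta_k-\theta_\infty=(\theta_k-\vartheta_n)+(\vartheta_n-\bar\vartheta_n)+(\bar\vartheta_n-\theta_\infty).$$
The first two terms have $L_q$ norms at most $Cs_i^2$ and $Cs_i$. Since $h(\theta_\infty)=0$, Gronwall's inequality and (13) bound the third by $C|X_i-\theta_\infty|+C\bar s_i$. This proves (6) for large $k$, and the remaining $k$ are absorbed in $C$.

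We may assume from the start that $q$ is large enough, depending on $\alpha$ and $\gamma$, for the resulting bounds on $\mathbb E|\theta_k-\theta_\infty|^q$ to be summable. Then $\theta_k\to\theta_\infty$ almost surely.

**(iv) Lower bound.** For large $k\in I_{l'}$, take a stretch $l\le n<l'$, and fix a small $r'>0$. With probability tending to one, this stretch is good and $\vartheta_l$ is within $r'$ of a stable equilibrium $\theta^*$. On that event, (15) with $\Pi=I$ gives
$$\mathbb E_l|\vartheta_{l'}-\theta^*|^2\ge s^2\big(\mathbb E_l|\zeta|^2-|\mathbb E_l\zeta|^2\big)\ge cs^2.$$
The event $\{s|\zeta|>r'\}$ contributes only $O(s^4)$ to the left side. Outside it, $\theta^*$ is the equilibrium nearest to $\vartheta_{l'}$, so $|\vartheta_{l'}-\theta_\infty|\ge|\vartheta_{l'}-\theta^*|$. Thus $\|\vartheta_{l'}-\theta_\infty\|_2\ge cs$. Since $\|\theta_k-\vartheta_{l'}\|_2\le Cs^2$ and $s^2\asymp\omega_k/\epsilon_k$, (7) follows. ∎

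### B.2 Convergence of the Samples

**Proof of Corollary 1.** Put $\Delta_k=\sqrt{\omega_k/\epsilon_k}+b_k$. For large $k\in I_n$, let $l=n-\lceil C_1\log k\rceil$, with $C_1$ chosen so that $\lambda^{n-l}\le\Delta_k$ in (11). Then $k_l/k\to1$.

Let $\hat\theta$ be the stable equilibrium nearest to $\vartheta_l$. Theorem 1 and Markov's inequality give $\mathbb P(\hat\theta\ne\theta_\infty)\le C\Delta_k^4$. Consequently, $\|\theta_j-\hat\theta\|_4\le C\Delta_k$ for $k_l\le j\le k$.

Compare SGLD-SA with the process that has the same history up to $k_l$ and is then frozen at $\hat\theta$. Their relative entropy up to time $k$ is at most
$$C\sum_{j=k_l}^{k-1}\epsilon_j\,\mathbb E\big[V^{2p_0}(\beta_j)|\theta_j-\hat\theta|^2\big]\le C\Delta_k^2\log k.$$
For the second process, (11) places the law of $(\beta_k,\hat\theta)$ within $C\Delta_k$ of $\sum_{\theta^*}\mathbb P(\hat\theta=\theta^*)\,\pi_{\theta^*}\otimes\delta_{\theta^*}$ in total variation. Pinsker's inequality and the bound on $\mathbb P(\hat\theta\ne\theta_\infty)$ finish the proof. ∎

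## C Proofs for the Applications

**Proof of Proposition 1.** Suppose that $\Pi^ug_{\theta^*}$ is constant. Let $w\ne0$ be a left eigenvector of $Dh(\theta^*)$ whose eigenvalue $z$ has positive real part. Since $w^\top=w^\top\Pi^u$, the function $w^\top g_{\theta^*}$ is constant. Hence
$$w^\top h(\theta)=\pi_\theta\big(w^\top(g_\theta-g_{\theta^*})\big)-w^\top\theta+\text{const}.$$
Differentiating at $\theta^*$, and using the continuity of $\theta\mapsto\pi_\theta f$, gives
$$(1+z)\,w^\top=\pi_{\theta^*}\big(w^\top\partial_\theta g_{\theta^*}\big).\tag{21}$$
If $g$ does not depend on $\theta$, this forces $w=0$, a contradiction.

For the SSGL update, $\tilde\sigma$ is unbounded in $\beta$. The $\tilde\rho_j$ are bounded, nonconstant functions of distinct coordinates, and $\tilde\kappa,\tilde\delta$ do not depend on $\beta$. Constancy of $w^\top g_{\theta^*}$ therefore forces $w_\sigma=0$ and $w_\rho=0$. Then $w^\top g_\theta$ depends on $\theta$ only through $\rho$. The $\kappa$ and $\delta$ components of (21) give $w_\kappa=0$ and $w_\delta=0$, again a contradiction. ∎

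**Proof of Proposition 2.** Since $0<\tilde\rho<1$, we have $h(0)>0>h(1)$, so all equilibria are interior. An antiderivative of $-h$ verifies (G2), and Proposition 1 gives excitation.

Let $\mu$ be the constant term of $\ell$ in (5). The law $\pi_\rho$ does not depend on $\mu$, so $\partial_\mu h>0$. Also, $\pi_\rho\tilde\rho$ tends to $0$ and $1$ as $\mu\to-\infty$ and $\mu\to+\infty$. The zero set of $h$ is therefore a $C^1$ graph $\mu=\mu(\rho)$ over $(0,1)$. By Sard's theorem, almost every $\mu$ is a regular value of this function. For such $\mu$, all equilibria are simple zeros, and compactness makes them finite in number. This proves (G1).

Now let $v_0=y^{-2}$ and $y\to\infty$, so that $\mu=-2\log y+O(1)$. Consider first the exact posterior.

- At $\rho=1/2$, the variable $u=y^2\beta$ has density proportional to $\exp(-|u|/2+u/y-3u^2/(4y^4))$. This family is tight, and $\ell(\beta)\le\mu+|u|$. Hence $h(1/2)\to-1/2$.
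- At $\rho=1-y^{-2}$, the posterior is $1$-strongly log-concave with mode $y/2+O(1)$. Its mass outside $[1,y]$ is at most $Ce^{-cy^2}$. On $[1,y]$ we have $\ell\ge y^2-O(\log y)$. Hence $h(1-y^{-2})\ge y^{-2}-Ce^{-cy^2}>0$.

Thus $h$ has signs $+,-,+,-$ at $0,\ 1/2,\ 1-y^{-2},\ 1$. By Lemma 5, these signs persist for a sufficiently small constant learning rate. Condition (1) allows only one zero, so it fails. ∎

**Proof of Proposition 3.** Proposition 1 gives excitation. Let $h^0(\theta)=\pi^0_\theta S+\mu-\theta$ be the mean field of the exact posterior. We use the analogue of the Lyapunov function of Delyon et al. (1999),
$$F(\theta)=\langle\theta-\mu,\nabla\Xi(\theta)\rangle-\Xi(\theta)-\log\int e^{L(\beta,\theta)}d\beta.$$
Dissipativity justifies differentiating under the integral, which gives
$$\nabla F=-\nabla^2\Xi\;h^0,\qquad Dh^0=\mathrm{Cov}_{\pi^0_\theta}(S)\,\nabla^2\Xi-I.$$
The first identity proves (G2). The second shows that $Dh^0$ is similar to a symmetric matrix, so its eigenvalues are real.

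By Sard's theorem, almost every $\mu$ is a regular value of $\theta\mapsto\theta-\pi^0_\theta S$. For such $\mu$, no eigenvalue vanishes at an equilibrium. The equilibria are then isolated and form a compact set, which proves (G1). This settles the case $\gamma>0$.

For $\gamma=0$, denote the mean field by $h^\epsilon$. By Lemmas 4 and 5, $h^\epsilon\to h^0$ uniformly on $\Theta$ and in $C^1(\mathcal K)$ as $\epsilon\to0$. For small $\epsilon$, the zeros of $h^\epsilon$ therefore consist of one point $\theta^*_\epsilon$ near each zero $\theta^*$ of $h^0$, and (G1) holds.

Using fixed cutoff functions, choose diffeomorphisms $\Upsilon_\epsilon$ that tend to the identity in $C^2$ and send each $\theta^*_\epsilon$ to $\theta^*$. The field $D\Upsilon_\epsilon\,h^\epsilon-h^0\circ\Upsilon_\epsilon$ vanishes at the points $\theta^*_\epsilon$ and tends to zero in $C^1(\mathcal K)$. On $\mathcal K$, the quantity $|h^0\circ\Upsilon_\epsilon|$ is at least a fixed multiple of the distance to those points. Hence, along $\dot\theta=h^\epsilon(\theta)$,
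$$\frac d{dt}F(\Upsilon_\epsilon(\theta))\le-(c-o(1))\,|h^0(\Upsilon_\epsilon(\theta))|^2,$$
uniformly on $\mathcal K$ as $\epsilon\to0$. So $F\circ\Upsilon_\epsilon$ verifies (G2) for small $\epsilon$. ∎
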